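\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Feature Compression under\\ Information-Theoretically Optimal Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Mudumbai and Xu define the optimal adversarial attack as the perturbation of given mean squared size that minimizes the mutual information between data and label. They relate it to the hypothesis that feature compression makes classifiers fragile. We ask how much information the \emph{best possible} compressor loses when the attack is aimed at its output. For their Gaussian models we derive the loss at high rate, with its exact constant, when the compressor is drawn secretly from $L$ public alternatives. For a scalar signal compressed to $R$ nats per sample, the loss is asymptotic to $\frac{L+1}{2}(se^{-2R}/L)^{L/(L+1)}$, where $s$ is the signal-to-noise ratio left by the attack. A deterministic compressor therefore needs twice the rate predicted by the information bottleneck, and no finite key restores the classical exponent. For linear projections, even the directions that the attack erases must be encoded, at a rate that we determine. Finally, in every binary classification problem with a density, the best $K$-valued feature loses $\Theta(1/K)$ nats under any positive budget that leaves some information. Without an attack it loses $O(1/K^2)$.
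\end{abstract}

\section{Introduction}

Small perturbations of the input can change the decisions of a learned classifier. To separate what is unavoidable in this phenomenon from what is due to poor design, Yi, Mudumbai and Xu \cite{YMX} let an attacker perturb data $X$ so as to minimize the information that remains about a label $U$. They derive the optimal attack for a Gaussian label in Gaussian noise and for linear projections of a Gaussian vector. They read their results as support for the ``feature compression'' hypothesis of \cite{XYXM,Trust}, according to which classifiers are fragile because they reduce their input to a few features.

However, the decision system in \cite{YMX} sees all of the perturbed data. In this paper we put a compressor into the model and apply to it the same standard of optimal design. \emph{Does compression cost more under attack than it otherwise would, even for the best compressor? If so, how much secrecy removes the difference?}

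Without an attack, the cost is well understood. A scalar Gaussian observation with signal-to-noise ratio $s$, compressed to $R$ nats per sample, loses $\frac12\log(1+se^{-2R})\sim\frac12 se^{-2R}$ nats about its label \cite{CGTW}. For a binary label, a feature with $K$ values loses $O(K^{-2})$ nats \cite{KT}. Both losses are quadratic in the size of a quantization cell.

An attacker who knows the cells changes this. Such an attacker need not carry the data all the way to a target point, since any point in the cell of the target will do. The budget saved is \emph{linear} in the size of the cell. If the compressor is drawn secretly from $L$ alternatives, this attack has to reach the intersection of $L$ cells. The defender then faces a multiple description problem, in which each description must be informative and their intersection must be small. We show that these two effects account for the loss exactly, to leading order.

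The closest earlier formulation is the arbitrarily varying remote source of Budkuley, Dey and Prabhakaran \cite{BDP}. They treat finite alphabets with an unbounded secret key, and leave deterministic coding open. Robust representations have also been studied through a Fisher information penalty \cite{PJL} and through the worst-case information between an input and its representation \cite{ZZE}. Wang et al.\ \cite{WARKM} prove a minimax theorem linking information-minimizing attacks to robust prediction. These works do not determine how the loss under attack depends on the rate for a deterministic or finitely keyed compressor. To our knowledge, the exponents and constants below are new. Our proofs borrow Ozarow's auxiliary variable \cite{Oz,WV}, Talagrand's transport argument \cite{Ta}, and the successive quantization approach to multiple descriptions \cite{CTBH}.

We make three contributions.
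\begin{itemize}
\item For both Gaussian models of \cite{YMX} and every number $L$ of keys, we find the high-rate loss with its exact constant (Theorem \ref{thm:gauss}). In the scalar case it is
\begin{equation}\label{eq:scalar}
(1+o(1))\,\frac{L+1}{2}\left(\frac{s\,e^{-2R}}{L}\right)^{L/(L+1)} .
\end{equation}
\item If $r$ of the $k$ signal directions survive the attack, we show that a loss of $\Delta$ requires a rate asymptotic to $\frac12(r+k/L)\log(1/\Delta)$. Thus directions that carry no information after the optimal attack still have to be encoded.
\item For every binary classification problem with a density, we show that the loss of the best $K$-valued feature under attack has order exactly $1/K$ (Theorem \ref{thm:discrete}).
\end{itemize}

Section \ref{sec:form} sets up the problem. Sections \ref{sec:gauss} and \ref{sec:discrete} treat Gaussian and discrete labels, and Section \ref{sec:ex} evaluates the formulas in two examples.

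{\bf Notations:} Logarithms are natural, $h$ is differential entropy, $\|\cdot\|$ is the Euclidean norm, and $\Var$ is the trace of the covariance matrix. All maps are Borel. For square-integrable random vectors in $\R^n$ we write $\langle A,B\rangle=\frac1n\E[A^TB]$ and $|A|^2=\langle A,A\rangle$. The angle between the lines spanned by $A$ and $B$ in this inner product is $\angle(A,B)\in[0,\pi/2]$, taken to be $\pi/2$ if $A$ or $B$ is zero. It satisfies the triangle inequality, and $|A-B|\ge|A|\sin\angle(A,B)$. We use $0^0=1$.

\section{Problem Formulation}\label{sec:form}

Let $U$ be a label and let $X\in\R^k$ be data with $\E\|X\|^2<\infty$. An attack is a conditional distribution of $Y=X+E$ given $(U,X)$, and its cost is $\E\|Y-X\|^2$. The problem of \cite{YMX} is
\[
F(D)=\inf\{I(U;Y):\ \E\|Y-X\|^2\le D\}.
\]

We allow the compressor to act on a block of $n$ independent samples, and we denote blocks by the same letters. An attack may act jointly on the block, at cost $\frac1n\E\|Y-X\|^2$. An \emph{$(n,R,L)$ compressor} is a list $T=(T_1,\dots,T_L)$ of maps on $\R^{nk}$, each taking at most $e^{nR}$ values. A key $\ell$ is drawn uniformly from $\{1,\dots,L\}$, independently of $(U,X,Y)$, and the decision system receives $(\ell,T_\ell(Y))$. The attacker knows the list but not the key. The case $L=1$ is ordinary deterministic feature extraction. Define
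\[
F_T(D)=\inf_{\text{cost}\le D}\ \frac1{nL}\sum_{\ell=1}^L I(U;T_\ell(Y)),
\qquad
\Delta_L(R)=F(D)-\sup_T F_T(D),
\]
where the supremum is over all $n$ and all $(n,R,L)$ compressors. We call $\Delta_L(R)$ the \emph{price of compression} at budget $D$.

\begin{lemma}\label{lem:convex}
The functions $F$ and $F_T$ are convex and nonincreasing, and $F_T\le F$. Suppose $F(D)>0$ and $0<\delta\le D$. Then $F(D-\delta)>F(D)$. Moreover, if $F_T(D-\delta)\le F(D)$, then
\[
F_T(D)\le\left(1-\frac{\delta}{\E\|X\|^2}\right)F(D),
\]
where $X$ is a single sample.
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:convex}) When attacks are mixed, the cost is linear and the mutual information is convex, as in \cite[Lemma 2.1]{YMX}. This gives convexity. Attacking the samples independently gives $F_T\le F$. The attack $Y=0$ has cost $P=\E\|X\|^2$ and leaves no information, so $P>D$. By convexity,
\[
F_T(D)\le\frac{P-D}{P-D+\delta}\,F_T(D-\delta)\le\Big(1-\frac\delta P\Big)F_T(D-\delta),
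\]
and the same holds for $F$. Both claims follow.
\end{proof}

To prove that a compressor loses information, it is therefore enough to reproduce its attacked output at a lower cost.

\section{Feature Compression for Gaussian Random Variables}\label{sec:gauss}

In this section the data are
\begin{equation}\label{eq:model}
X_i=a_iU_i+W_i,\qquad U_i\sim\cN(0,1),\quad W_i\sim\cN(0,\sigma_i^2),\qquad i=1,\dots,k,
\end{equation}
where all $U_i,W_i$ are independent, $a_i>0$ and $\sigma_i\ge0$. In a block, $X_i\in\R^n$ collects the samples of component $i$. We fix a budget $0<D<\sum_ia_i^2$. A larger budget allows the attack $Y=W$, which leaves no information.

The case $k=1$ is the model of \cite[Theorem 3.1]{YMX}. The linear projection model $X=HU$ of \cite[Theorem 3.2]{YMX} is the case $\sigma_i=0$, with $a_i$ the nonzero singular values of $H$. Indeed, the compressor may project onto the range of $H$, while the attacker may stay in that range and ignore the part of $U$ in the kernel of $H$.

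\subsection{The Optimal Attack Without Compression}

We first put the known solution \cite{YMX,TWI} in a convenient form. Let $P_i=a_i^2+\sigma_i^2$ and $\theta_i=\angle(U_i,X_i)$, so that $\cos\theta_i=a_i/\sqrt{P_i}$. For $0<w\le1$ define
\[
f_w(\alpha)=-\tfrac12\log\big(1-w\cos^2\min\{\alpha,\pi/2\}\big).
\]
For $\tau>0$ put $\gamma_i=P_i/\tau$ and
\[
\Lambda_i(\omega)=f_1(\theta_i+\omega)+\frac{\gamma_i}{2}\sin^2\omega,\qquad 0\le\omega\le\pi/2 .
\]
This function increases for $\omega\ge\pi/2-\theta_i$. For smaller $\omega$,
\[
\Lambda_i'(\omega)=\sin\omega\cos\omega\left(\gamma_i-\frac{\cos\theta_i-\sin\theta_i\tan\omega}{\sin\omega\,\sin(\theta_i+\omega)}\right).
\]
The fraction decreases strictly from $\infty$ to $0$ if $\theta_i>0$, and from $\infty$ to $1$ if $\theta_i=0$. Hence $\Lambda_i$ has a unique minimizer $\omega_i$, and there is a unique $\tau$ for which $\sum_iP_i\sin^2\omega_i=D$. We fix this $\tau$. For linear projections it is the level of the ``falling bar'' of \cite{YMX}.

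We call component $i$ \emph{erased}, and write $i\in\cE$, if $\sigma_i=0$ and $\gamma_i\le1$. In that case $\omega_i=\pi/2$. The other components \emph{survive}, and they form a set $\cS$ of size $r\ge1$. For $i\in\cS$ we have $0<\omega_i<\pi/2-\theta_i$, and we define $s_i=\cot^2(\theta_i+\omega_i)$. The equation $\Lambda_i'(\omega_i)=0$ then reads
\begin{equation}\label{eq:foc}
\sqrt{s_i}=\gamma_i\sin\omega_i\cos\omega_i .
\end{equation}

\begin{lemma}\label{lem:base}
(a) If $\hat Y_1,\dots,\hat Y_k\in\R^n$ are square-integrable functions of a random variable $S$, then
\[
\frac1nI(U;S)\ge\sum_if_1(\angle(U_i,\hat Y_i)).
\]
(b) We have $F(D)=\frac12\sum_{i\in\cS}\log(1+s_i)$ and $F(D)+\frac{D}{2\tau}=\sum_i\Lambda_i(\omega_i)$. Moreover, $F(D+\eta)\le F(D)-\frac{\eta}{2\tau}+O(\eta^2)$ as $\eta\to0$ from either side.
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:base}) By independence, $I(U;S)\ge\sum_iI(U_i;\hat Y_i)$. For the best scalar $c$,
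\[
h(U_i|\hat Y_i)\le h(U_i-c\hat Y_i)\le\frac n2\log\big(2\pi e\sin^2\angle(U_i,\hat Y_i)\big).
\]
This proves (a). With the triangle inequality, it shows that every attack on one sample satisfies
\[
I(U;Y)+\frac{\E\|Y-X\|^2}{2\tau}\ge\sum_i\Lambda_i(\angle(X_i,Y_i))\ge\sum_i\Lambda_i(\omega_i).
\]

Conversely, let $0<\omega<\pi/2-\theta_i$ and $s=\cot^2(\theta_i+\omega)$. Comparing covariances, we can write
\begin{equation}\label{eq:rep}
U_i=\frac{\Theta_i+N_i}{\sqrt{1+s}},\qquad X_i=p_i\Theta_i+q_iN_i,\qquad p_i=\sqrt{P_i/s}\,\cos\omega,\quad q_i=\sqrt{P_i}\,\sin\omega,
\end{equation}
with independent $\Theta_i\sim\cN(0,s)$ and $N_i\sim\cN(0,1)$. The attacker can sample $(\Theta_i,N_i)$ given $(U_i,X_i)$. The output $Y_i=p_i\Theta_i$ costs $P_i\sin^2\omega$ and leaves $\frac12\log(1+s)=f_1(\theta_i+\omega)$ nats. Taking $\omega=\omega_i$ on $\cS$ and $Y_i=0$ on $\cE$ attains the lower bound. For the last claim, vary the angle of one surviving component, and use that $\Lambda_i$ is smooth near its interior minimum.
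\end{proof}

\subsection{Peeling Algorithm}

We next construct $L$ coarse descriptions of a vector whose \emph{average} is accurate for every input. Let $0<w<1$ if $L\ge2$, let $w=1$ if $L=1$, and let $0<\epsilon<1/L$. Define
\[
\rho(w,\epsilon)=\frac1{2L}\log\frac{b_L}{\epsilon^2\,w\,(1-w)^{L-1}},\qquad b_L=\frac{(L-1)^{L-1}}{L^L}.
\]

We use two classical covering bounds \cite{Ro,Wy}. For fixed $0<\alpha<\pi/2$, the unit sphere of $\R^n$ is covered by $(\sin\alpha)^{-n}e^{o(n)}$ caps of angular radius $\alpha$. For fixed $0<\delta<1$, the unit ball is covered by $\delta^{-n}e^{o(n)}$ balls of radius $\delta$.

Put $\alpha_1=0$. For $2\le j\le L$, define $\alpha_j$ by $\sin^2\alpha_j=\frac{j-1}{j}\kappa$, where $\kappa=\frac{L(1-w)}{L-1}$. Thus $\cos^2\alpha_L=w$. For $j\ge2$, let $\mathcal V_j$ be the set of centers of a covering of the sphere with angular radius $\alpha_j$. Let $\mathcal V_1$ be the set of centers of a covering of the ball with radius $\delta=L\epsilon\sqrt w$. Algorithm \ref{alg:peel} is a form of matching pursuit \cite{MZ} with these codebooks.

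\begin{algorithm}
\caption{Peeling algorithm for $L$ descriptions.}\label{alg:peel}
\begin{algorithmic}[1]
\STATE Input: $y\in\R^n$ with $1\le\|y\|\le n$.
\STATE Round $\|y\|$ up to an integer power of $1+1/n$, and divide by $\sqrt w$ to obtain $G$. Set $z_L=Ly/G$.
\FOR{$j=L,L-1,\dots,2$}
\STATE Choose $v_j\in\mathcal V_j$ with $v_j^Tz_j\ge\|z_j\|\cos\alpha_j$, and set $z_{j-1}=z_j-v_j$.
\ENDFOR
\STATE Choose $v_1\in\mathcal V_1$ with $\|z_1-v_1\|\le\delta$.
\STATE Return $Q_j(y)=Gv_j$ for $j=1,\dots,L$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Algorithm \ref{alg:peel} is well defined, and the product of the sizes of the ranges of $Q_1,\dots,Q_L$ is at most $e^{nL\rho(w,\epsilon)+o(n)}$. With $\bar Q=\frac1L\sum_jQ_j$ we have, uniformly in $y$ as $n\to\infty$,
\begin{align*}
\|\bar Q(y)-y\|&\le(\epsilon+o(1))\|y\|,\\
\Big(\frac1L\sum_j\|Q_j(y)-\bar Q(y)\|^2\Big)^{1/2}&\le\big(\sqrt{1/w-1}+\sqrt L\,\epsilon+o(1)\big)\|y\| .
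\end{align*}
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:peel}) We claim that $\|z_j\|\le j\cos\alpha_j$. This holds for $j=L$. Suppose it holds for some $j\ge2$. We have $\|z_{j-1}\|^2\le x^2-2x\cos\alpha_j+1$ with $x=\|z_j\|$, and on $[0,j\cos\alpha_j]$ this quadratic is largest at the right endpoint. Hence
\[
\|z_{j-1}\|^2\le1+j(j-2)\cos^2\alpha_j=(j-1)^2-(j-1)(j-2)\kappa=(j-1)^2\cos^2\alpha_{j-1}.
\]
In particular $\|z_1\|\le1$, so $v_1$ exists. The gain $G$ takes $e^{o(n)}$ values, and
\[
-\log\delta-\sum_{j=2}^L\log\sin\alpha_j=L\rho(w,\epsilon),
\]
which gives the bound on the ranges.

The $L$ vectors $Gz_1,Gv_2,\dots,Gv_L$ have average $y$ and norms at most $G$. Their mean squared distance from $y$ is therefore at most $G^2-\|y\|^2=(1/w-1+o(1))\|y\|^2$. Replacing $z_1$ by $v_1$ moves the average by at most $G\delta/L$, and changes the root mean squared distance from $y$ by at most $G\delta/\sqrt L$. Since $G\delta=(L\epsilon+o(1))\|y\|$, and the mean squared distance is smallest from the average, both estimates follow.
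\end{proof}

\subsection{The Exact Price of Compression}

We can now state the main result. Its hypothesis excludes at most $k$ values of $D$, and none when all $\sigma_i>0$ or $k=1$.

\begin{theorem}\label{thm:gauss}
In the model \eqref{eq:model}, let $0<D<\sum_ia_i^2$, and suppose that $\gamma_i<1$ for all $i\in\cE$. Fix $L\ge1$ and put
\[
m=Lr+k,\qquad C_L=\prod_{i\in\cS}\Big(\frac{s_i}{L}\Big)^L\ \prod_{i\in\cE}\frac{\gamma_i}{(1-\gamma_i)^L}.
\]
Then, as $R\to\infty$,
\[
\Delta_L(R)=(1+o(1))\,\frac m2\,\big(C_L\,e^{-2LR}\big)^{1/m}.
\]
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:gauss}) Rescale the data and the budget so that $\tau=1$ and $P_i=\gamma_i$. Define
\[
g_i=1\quad(i\in\cS),\qquad g_i=\gamma_i+\frac{1-\gamma_i}{L}\quad(i\in\cE).
\]
Steps 1 and 2 prove the upper bound on $\Delta_L(R)$, and Steps 3 to 6 prove the lower bound.

\medskip\noindent\emph{Step 1: a compressor.}
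Choose parameters $(w_i,\epsilon_i)$ for each component. Use blocks of $nL$ samples, and split each component into $L$ sub-blocks of length $n$. Under key $\ell$, apply $Q_{\ell+b}$ to the $b$-th sub-block, with indices modulo $L$. A sub-block whose norm is outside $[1,n]$ is mapped to zero. Every key uses each $Q_j$ once per component, so its rate is at most $\sum_i\rho(w_i,\epsilon_i)+o(1)$ as $n\to\infty$.

Take any attack $Y$ of cost at most $D$, and let $Y^\circ$ be $Y$ with the exceptional sub-blocks set to zero. Zeroing the short sub-blocks changes $Y_i$ by at most $n^{-1/2}$ in the norm $|\cdot|$. Zeroing a long sub-block brings it closer to the corresponding sub-block of $X$, unless the latter has norm above $n/2$. That event contributes $o(1)$ to the second moment of $X$. Thus $Y^\circ$ costs at most $D+o(1)$, uniformly over attacks. With $\omega_i'=\angle(X_i,Y_i^\circ)$ we obtain $\sum_i\gamma_i\sin^2\omega_i'\le D+o(1)$.

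Let $\hat Y_i$ be the reconstruction under the random key, and let $\bar Y_i$ be its average over the key. Put
\[
\phi_i=\arcsin\epsilon_i,\qquad
\tilde w_i=\left(1+\frac{(\sqrt{1/w_i-1}+\sqrt L\,\epsilon_i)^2}{(1-\epsilon_i)^2}\right)^{-1}<1 .
\]
If $Y_i^\circ\ne0$, Lemma \ref{lem:peel} gives $\angle(U_i,\bar Y_i)\le\theta_i+\omega_i'+\phi_i+o(1)$. The key is independent of $(U,Y)$, so $\hat Y_i-\bar Y_i$ is orthogonal to both $U_i$ and $\bar Y_i$. By Lemma \ref{lem:peel} again,
\[
\cos^2\angle(U_i,\hat Y_i)=\frac{|\bar Y_i|^2\cos^2\angle(U_i,\bar Y_i)}{|\bar Y_i|^2+|\hat Y_i-\bar Y_i|^2}\ge(\tilde w_i-o(1))\cos^2\angle(U_i,\bar Y_i).
\]
Hence $f_1(\angle(U_i,\hat Y_i))\ge f_{\tilde w_i}(\theta_i+\omega_i'+\phi_i)-o(1)$. This also holds if $Y_i^\circ=0$, because then $\omega_i'=\pi/2$. Apply Lemma \ref{lem:base}(a) with $S=(\ell,T_\ell(Y))$, let $n\to\infty$, and use Lemma \ref{lem:base}(b). For every $R>\sum_i\rho(w_i,\epsilon_i)$ we get
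\begin{equation}\label{eq:ach}
\Delta_L(R)\le\sum_i\Big(\Lambda_i(\omega_i)-\min_{0\le\omega\le\pi/2}\Big[f_{\tilde w_i}(\theta_i+\omega+\phi_i)+\frac{\gamma_i}2\sin^2\omega\Big]\Big).
\end{equation}

\medskip\noindent\emph{Step 2: its parameters.}
Let $\mu\downarrow0$. For $i\in\cS$ take $w_i=1-(L-1)\mu/s_i$ and $\epsilon_i=\mu/\sqrt{s_i}$, so that $\tilde w_i=w_i+o(\mu)$. The function $f_w(\alpha)$ is jointly continuous with values in $[0,\infty]$, and $\omega_i$ is the unique minimizer of $\Lambda_i$. The minimizers in \eqref{eq:ach} therefore tend to $\omega_i$. At $(w,\alpha)=(1,\theta_i+\omega_i)$ we have $\partial_wf=s_i/2$ and $\partial_\alpha f=-\sqrt{s_i}$. So the $i$-th term of \eqref{eq:ach} is at most
\[
\frac{s_i}2(1-\tilde w_i)+\sqrt{s_i}\,\phi_i+o(\mu)=\frac{L+1}2\mu+o(\mu),
\]
and the rate satisfies $e^{2L\rho(w_i,\epsilon_i)}\sim(s_i/L)^L\mu^{-L-1}$.

For $i\in\cE$ take $w_i=g_i$ and $\epsilon_i^2=\mu(g_i-\gamma_i)/(g_i\gamma_i)$, so that $\tilde w_i\to g_i>\gamma_i$. Put $x=\cos\min\{\omega+\phi_i,\pi/2\}$. Then $\cos\omega\le x+\phi_i$, so the square bracket in \eqref{eq:ach} is at least
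\[
\frac{\gamma_i}2+\frac{\tilde w_ix^2-\gamma_i(x+\phi_i)^2}2\ge\frac{\gamma_i}2-\frac{\tilde w_i\gamma_i\phi_i^2}{2(\tilde w_i-\gamma_i)}=\Lambda_i(\omega_i)-\frac\mu2+o(\mu).
\]
Since $(g_i-\gamma_i)(1-g_i)^{L-1}=b_L(1-\gamma_i)^L$, the rate satisfies $e^{2L\rho(w_i,\epsilon_i)}=\gamma_i(1-\gamma_i)^{-L}\mu^{-1}$.

Note that $(L+1)r+(k-r)=m$. In total, a rate of $\frac1{2L}\log(C_L\mu^{-m})+o(1)$ gives a loss of at most $m\mu/2+o(\mu)$. This is the upper bound.

\medskip\noindent\emph{Step 3: a preliminary attack.}
From now on $\mu=(C_Le^{-2LR})^{1/m}$, and $T$ is an arbitrary $(n,R,L)$ compressor. All error terms refer to $\mu\to0$ and are uniform in $n$ and $T$. Put $t_i=\mu/g_i$ for all $i$, and extend the definition of $s_i$ by
\[
s_i=\frac{\mu\,\gamma_i}{g_i(g_i-\gamma_i)}\qquad(i\in\cE).
\]
Use the representation \eqref{eq:rep} with $s=s_i$ in every component, independently over the samples. Let $\beta_i=g_i/q_i$, and consider the attack $\beta\Theta=(\beta_i\Theta_i)_i$. Its cost is
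\[
D_0=\sum_i(\gamma_i+\beta_i^2s_i-2\beta_ip_is_i),
\]
and it leaves $I_0=\frac1nI(U;\Theta)=\frac12\sum_i\log(1+s_i)$ nats per sample.

On $\cS$, equation \eqref{eq:foc} gives $p_iq_i=1$, so $\beta_i=p_i$ and this is the attack of Lemma \ref{lem:base}. On $\cE$ we have $p_i=q_i=\sqrt{\gamma_i/(1+s_i)}$, so the cost of component $i$ is $\gamma_i+s_i(g_i^2/\gamma_i-2g_i)+O(\mu^2)$. The relation $1-\gamma_i=L(g_i-\gamma_i)$ gives
\[
\gamma_i+g_i^2-2g_i\gamma_i=(g_i-\gamma_i)\big((L+1)g_i-1\big),
\]
and hence $s_i(1+g_i^2/\gamma_i-2g_i)=(L+1)\mu-t_i$. Thus $I_0=F(D)+O(\mu)$, $D_0=D+O(\mu)$, and
\begin{equation}\label{eq:excess}
I_0+\frac{D_0}2=F(D)+\frac D2+\frac12\sum_{i\in\cE}\big((L+1)\mu-t_i\big)+O(\mu^2).
\end{equation}
Let $J_\ell=T_\ell(\beta\Theta)$, $J=(J_1,\dots,J_L)$, and $I_1=\frac1{nL}\sum_\ell I(U;J_\ell)\le I_0$.

\medskip\noindent\emph{Step 4: two other ways to produce the same outputs.}
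Let $Z_i=\Theta_i+\sqrt{t_i}\,N_i'$, where $N'$ is standard Gaussian and independent of $\Theta$. Put $\hat\Theta=\E[\Theta|J,Z]$ and $e_i=|\Theta_i-\hat\Theta_i|^2$. Suppose that $\Theta'$ and $\Theta$ are independent and identically distributed given $(J,Z)$. Then $T_\ell(\beta\Theta')=J_\ell$ almost surely for every $\ell$, so the attack $\beta\Theta'$ also leaves $I_1$ nats in the compressed data. Since $|\Theta_i'|^2=s_i$ and $\langle\Theta_i,\Theta_i'\rangle=s_i-e_i$, its cost is
\begin{equation}\label{eq:cost}
D_0+2\sum_i\beta_ip_ie_i-2\Gamma,\qquad\text{where}\quad\Gamma=\sum_ig_i\langle N_i,\Theta_i'\rangle .
\end{equation}
The coefficients $\beta_ip_i$ do not depend on $\mu$. We use two couplings of this kind. The law of $(\Theta,J,Z)$, and hence each $e_i$, is the same in both.

In \emph{attack A}, take $N'=N$ and draw $\Theta'$ from the law of $\Theta$ given $(J,Z)$, using fresh randomness. Since $Z_i-\hat\Theta_i$ is orthogonal to $\hat\Theta_i-\Theta_i$,
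\begin{equation}\label{eq:A}
\langle N_i,\Theta_i'\rangle=\langle N_i,\hat\Theta_i-\Theta_i\rangle=t_i^{-1/2}\langle Z_i-\Theta_i,\hat\Theta_i-\Theta_i\rangle=t_i^{-1/2}e_i .
\end{equation}

In \emph{attack B}, take $N'$ independent of $(\Theta,N)$, and let $\Theta'=\Psi(N)$. Here $\Psi$ is the Knothe map that sends the standard Gaussian law on $\R^{nk}$ to the law $\nu$ of $\Theta$ given $(J,Z)$. Thus the coordinate $\Psi_j$ depends only on the first $j$ arguments and is increasing in the $j$-th. The density of $\nu$ is a Gaussian density restricted to a set and renormalized, so $\nu$ has finite entropy and variance. As in \cite{Ta}, Gaussian integration by parts and the change of variables formula, each applied in one coordinate at a time, give
\[
\E[N_j\Psi_j(N)]\ge\E[\partial_j\Psi_j(N)]\ge0,\qquad h(\nu)=\frac{nk}2\log(2\pi e)+\sum_{j=1}^{nk}\E\log\partial_j\Psi_j(N).
\]
In this display $j$ indexes scalar coordinates, and the derivatives are taken almost everywhere. Use $g_i=\mu/t_i$ and $x/t\ge1+\log(x/t)$, and average over $(J,Z)$. Attack B then satisfies $\Gamma\ge0$ and
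\begin{equation}\label{eq:B}
\Gamma\ge\mu\Big[k-\sum_i\log t_i+\frac1nh(\Theta|J,Z)-\frac k2\log(2\pi e)\Big].
\end{equation}

\medskip\noindent\emph{Step 5: information lost plus budget saved.}
In this step $\Gamma$ refers to attack B. Let $\bar I=\frac1{nL}\sum_\ell I(Z;J_\ell)$. Following Ozarow \cite{Oz}, we write
\[
h(\Theta|J,Z)=h(\Theta|Z)-H(J|Z)\ge\frac n2\sum_i\log\frac{2\pi e\,s_it_i}{s_i+t_i}-nL(R-\bar I),
\]
because $H(J|Z)\le\sum_\ell\big(H(J_\ell)-I(Z;J_\ell)\big)$. With \eqref{eq:B} this gives
\begin{equation}\label{eq:saved}
\Gamma\ge\mu\Big[k+\frac12\sum_i\log\frac{s_i}{t_i(s_i+t_i)}-LR+L\bar I\Big].
\end{equation}

The entropy power inequality \cite{DCT} states that, for independent $A,B\in\R^d$ with finite variances and entropies and for $0<\lambda<1$,
\[
h(A+B)\ge\lambda\Big(h(A)-\frac d2\log\lambda\Big)+(1-\lambda)\Big(h(B)-\frac d2\log(1-\lambda)\Big).
\]
Given $J_\ell$, the vector $\Theta+N$ has the law of $Z$ plus independent Gaussian noise with variances $1-t_i$. Also $I(U;\Theta)-I(U;J_\ell)=h(\Theta+N|J_\ell)-h(N)$. Apply the inequality conditionally on $J_\ell$ with $\lambda=L\mu$, and average over $\ell$:
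\begin{equation}\label{eq:lost}
I_0-I_1\ge L\mu\Big[\frac12\sum_i\log\frac{s_i+t_i}{L\mu}-\bar I\Big]+\frac{1-L\mu}2\sum_i\log\frac{1-t_i}{1-L\mu}.
\end{equation}
The unknown $\bar I$ cancels when we add \eqref{eq:saved} and \eqref{eq:lost}, which leaves
\begin{equation}\label{eq:sum}
I_0-I_1+\Gamma\ge\frac\mu2\Big[\sum_i\log\frac{s_i(s_i+t_i)^{L-1}}{t_i(L\mu)^L}-2LR\Big]+\frac12\sum_i\big((L+2)\mu-t_i\big)+O(\mu^2).
\end{equation}
For $i\in\cS$, the fraction under the logarithm is $(1+o(1))(s_i/L)^L\mu^{-L-1}$. For $i\in\cE$, we have $s_i/t_i=L\gamma_i/(1-\gamma_i)$ and $s_i+t_i=L\mu/(1-\gamma_i)$, so it equals $\gamma_i(1-\gamma_i)^{-L}\mu^{-1}$. By the definition of $\mu$, the square bracket in \eqref{eq:sum} is $o(1)$. Let $D_B$ be the cost of attack B. Combining \eqref{eq:excess}, \eqref{eq:cost} and \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:lagr}
I_1+\frac{D_B}2\le F(D)+\frac D2-\frac{m\mu}2+O\Big(\sum_ie_i\Big)+o(\mu).
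\end{equation}

\medskip\noindent\emph{Step 6: returning to the budget $D$.}
The function $\Phi(x)=F_T(x)-F(D)+(x-D)/2$ is convex. We claim that there is a $D'$ with
\begin{equation}\label{eq:goal}
|D'-D|\le\mu^{3/4}\qquad\text{and}\qquad\Phi(D')\le-m\mu/2+o(\mu).
\end{equation}
If attack A or attack B costs at most $D-\mu^{3/4}$, take $D'=D-\mu^{3/4}$. Since $I_1\le F(D)+O(\mu)$, we get $\Phi(D')\le O(\mu)-\mu^{3/4}/2$, which is enough. Otherwise, \eqref{eq:cost} and \eqref{eq:A} for attack A give
\[
2\sum_i\big(g_it_i^{-1/2}-\beta_ip_i\big)e_i\le\mu^{3/4}+O(\mu),
\]
and so $\sum_ie_i=O(\mu^{5/4})$. Since $\Gamma\ge0$ in attack B, we then have $D-\mu^{3/4}<D_B\le D+O(\mu)$. By \eqref{eq:lagr}, $D'=D_B$ satisfies \eqref{eq:goal}.

Finally let $\eta=\mu^{2/3}$. Lemmas \ref{lem:convex} and \ref{lem:base}(b) give $\Phi(D\pm\eta)\le O(\mu^{4/3})$. The point $D$ is a convex combination of $D'$ and one of $D\pm\eta$, with weight $1-O(\mu^{1/12})$ on $D'$. Therefore
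\[
F_T(D)-F(D)=\Phi(D)\le-m\mu/2+o(\mu),
\]
uniformly in $n$ and $T$. This is the lower bound.
\end{proof}

Theorem \ref{thm:gauss} gives a quantitative form of the feature compression hypothesis that applies to every compressor. If the attacker simply used the attack of \cite{YMX}, the defender would face a Gaussian information bottleneck with $r$ components, whose loss has order $e^{-2R/r}$ \cite{CGTW}. An attacker who adapts to the compressor raises the loss to order $e^{-2R/(r+k/L)}$.

When all $\sigma_i>0$ we have $r=k$, so a deterministic compressor has exactly half the classical exponent. The constant does not vanish with the budget, since $s_i\to a_i^2/\sigma_i^2$ as $D\downarrow0$. A smaller budget only raises the rate at which the asymptotic formula takes over.

The erased components matter for a different reason. They carry no information under the optimal attack, but if the compressor ignored them, the attacker could stop paying to erase them. By Step 2, each of them receives about $\frac1{2L}\log(1/\Delta)$ nats at a loss of $\Delta$. The lower bound shows that the resulting total rate cannot be reduced.

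\section{Feature Compression for Discrete Labels}\label{sec:discrete}

We now show that the first-order loss does not depend on Gaussian distributions. In this section $n=L=1$, so a compressor is a single feature $T:\R^k\to\{1,\dots,K\}$. Let $\Delta^{(K)}=F(D)-\sup_TF_T(D)$, where the supremum is over all such features.

\begin{theorem}\label{thm:discrete}
Let $U$ take $M<\infty$ values, and let $X\in\R^k$ have a density and a finite second moment. Suppose that $D>0$ and $F(D)>0$. Then there is a constant $c>0$, depending on $D$ and on the law of $(U,X)$, such that $\Delta^{(K)}\ge c/K$ for all $K$. If $M=2$, then
\[
\frac cK\le\Delta^{(K)}\le\log\Big(1+\frac1K\Big).
\]
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:discrete}) The laws of $(U,X,Y)$ arising from attacks of cost at most $D$ form a convex set $\mathcal Q$. It is tight and weakly closed, and hence weakly compact. We have
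\begin{equation}\label{eq:var}
I(U;Y)=H(U)+\sup_q\E\log q_U(Y),
\end{equation}
where $q$ ranges over continuous maps from $\R^k$ to probability vectors, each map being bounded away from zero. Here ``$\ge$'' is Gibbs' inequality. Equality follows by mixing the posterior slightly with the uniform distribution and approximating it by continuous maps in $L^1$.

\medskip\noindent\emph{Step 1: the upper bound.}
Let $M=2$. The expression $\E\log q_U(Y)$ is affine and continuous on the compact convex set $\mathcal Q$, and concave in $q$. Fan's minimax theorem \cite{Fan} therefore gives, as in \cite{WARKM},
\[
F(D)=H(U)+\sup_q\min_{\mathcal Q}\E\log q_U(Y).
\]
Given $q$, let $T(y)=\lceil Kq_1(y)\rceil$ and $\tilde q(j)=\big(\frac j{K+1},\frac{K+1-j}{K+1}\big)$. Then $\tilde q_u(T(y))\ge\frac K{K+1}q_u(y)$ for all $u$ and $y$. By Gibbs' inequality, every attack satisfies
\[
I(U;T(Y))\ge H(U)+\E\log q_U(Y)-\log(1+1/K).
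\]
Minimizing over attacks and then taking the supremum over $q$ proves the upper bound.

\medskip\noindent\emph{Step 2: the optimally attacked data have a density.}
Let $M$ be arbitrary. By \eqref{eq:var}, $I(U;Y)$ is lower semicontinuous on $\mathcal Q$, so some attack $Y$ attains $F(D)$. By Lemma \ref{lem:convex}, every attack that leaves at most $F(D)$ nats costs at least $D$. Applying this to $Y$ and to $\E[X|Y]$ shows that
\begin{equation}\label{eq:centroid}
\E\|X-Y\|^2=D,\qquad\E[X|Y]=Y .
\end{equation}

Let $B$ be a cube of side $b$ with $\Prob(Y\in B)>0$, and let $\pi_u=\Prob(U=u|Y\in B)$. We modify the attack on the event $\{Y\in B\}$. Put $\Xi_U=X$. For each other label $u$ with $\pi_u>0$, draw $\Xi_u$ independently from the law of $X$ given $U=u$ and $Y\in B$. Output $\tilde Y=\sum_u\pi_u\Xi_u$. Outside this event, output $\tilde Y=Y$.

Given $Y\in B$, the family $\Xi$ has independent entries and is independent of $U$. By data processing, $I(U;\tilde Y)\le I(U;Y)$, so $\tilde Y$ costs at least as much as $Y$. Given $Y\in B$, both $\tilde Y=\E[X|\Xi]$ and $Y$ are conditional expectations of $X$. Comparing their costs therefore gives
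\[
\sum_u\pi_u^2\Var(\Xi_u)=\Var(\tilde Y|Y\in B)\le\Var(Y|Y\in B)\le kb^2 .
\]
Some $\pi_u$ is at least $1/M$. By Chebyshev's inequality, there is a ball $B'$ of radius $Mb\sqrt{2k}$ with
\[
\Prob(Y\in B)\le2M\,\Prob(Y\in B,\ X\in B').
\]
Cover a Lebesgue null set by disjoint cubes $B$ of total volume at most $\epsilon$. The probability that $Y$ lies in the null set is at most $2M\,\Prob(X\in\bigcup B')$, and $\bigcup B'$ has volume $O(\epsilon)$. Since $X$ has a density, this probability tends to zero with $\epsilon$. Hence $Y$ has a density $p$.

\medskip\noindent\emph{Step 3: moving inside a cell.}
By \eqref{eq:centroid}, some coordinate of $X-Y$ is not almost surely zero. Suppose that it is the first, and call it $V$. Since $\E[V|Y]=0$, the function
\[
\chi(y)=\E[V_+|Y=y]=\E[(-V)_+|Y=y]
\]
is positive with positive probability. So there are $\eta>0$ and a set $A$ of positive volume, contained in a cube of side $\eta$, on which $\chi\ge\eta$ and $p\ge\eta$. These do not depend on the feature.

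Fix a feature $T$ with $K$ values. For $z\in\R^{k-1}$, let $\lambda_j(z)$ be the length of the slice $\{x:(x,z)\in A,\ T(x,z)=j\}$. The total length $\lambda(z)=\sum_j\lambda_j(z)$ does not depend on $T$. If $Y=(x,z)\in A$ and $T(Y)=j$, draw $x'$ uniformly from this slice, which almost surely has positive length. Replace $Y$ by $(x',z)$ whenever that point is closer to $X$. This leaves $T(Y)$ unchanged.

With $d=x'-x$, the saving in cost is $(2dV-d^2)_+\ge2(dV)_+-d^2$. Given $Y$ and $d$, its expectation is at least $2\eta|d|-d^2\ge\eta|d|$. Also $\E[\,|d|\mid Y]\ge\lambda_j(z)/4$, because among sets of a given length an interval centered at $x$ has the smallest mean distance from $x$. The total saving is therefore at least
\[
\frac{\eta^2}4\int\sum_{j=1}^K\lambda_j(z)^2\,dz\ \ge\ \frac{\eta^2}{4K}\int\lambda(z)^2\,dz=\frac{c'}K ,
\]
where $c'>0$ does not depend on $T$ or $K$. For $k=1$ the integrals are omitted. Thus $F_T(D-c'/K)\le I(U;T(Y))\le F(D)$. Lemma \ref{lem:convex} gives the lower bound with $c=c'F(D)/\E\|X\|^2$.
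\end{proof}

For binary labels and no attack, Kartowsky and Tal \cite{KT} bound the loss by $O(K^{-2})$, with a constant that does not depend on the channel. Their bound is stated for finite data alphabets, and it extends to general data by first quantizing finely. Theorem \ref{thm:discrete} shows that this rate is unattainable under attack in every problem that the theorem covers. A loss of $\Delta$ needs $\log_2(1/\Delta)+O(1)$ bits of features, whereas $\frac12\log_2(1/\Delta)+O(1)$ bits suffice for clean data.

\section{Numerical Examples}\label{sec:ex}

We first take a scalar signal for which the optimal attack leaves half a bit, so that $s=1$, and we compress it to ten bits per sample. The table lists values of the leading term \eqref{eq:scalar}; it is not a simulation. The last column is the bottleneck loss $\frac12se^{-2R}$, which is also the limit of that term as $L\to\infty$.
\begin{center}
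\begin{tabular}{l|ccccc}
Number of keys $L$ & 1 & 2 & 4 & 16 & bottleneck\\\hline
Loss in nats & $9.8\cdot10^{-4}$ & $9.2\cdot10^{-5}$ & $1.3\cdot10^{-5}$ & $1.3\cdot10^{-6}$ & $4.8\cdot10^{-7}$
\end{tabular}
\end{center}
A single secret bit, shared by the whole block, reduces the leading term by a factor of about ten.

We next take a linear projection of rank $k=10$, with one squared singular value above the bar $\tau$ and nine below it. The optimally attacked data are then one-dimensional. Nevertheless, to reach a small loss, a deterministic compressor needs asymptotically $1+k/r=11$ times the rate that the bottleneck for those data would suggest. With ten keys the factor is $2$.

Theorem \ref{thm:gauss} is asymptotic in $R$ for fixed $D$ and $L$, and its upper bound uses long blocks. We have not determined $\Delta_L(R)$ at moderate rates, or the exact constant for compression of a single sample.

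\end{document}
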